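# EXP-Completeness of Soft Noncommutative Optimization and of Almost Commuting Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this article we determine the complexity of noncommutative polynomial optimization over the unit ball cut by *soft* constraints $1-p\succeq0$, with $p$ homogeneous. Such problems are strictly feasible, and their semidefinite relaxations have constant trace. When the coefficients and the inverse accuracy are polynomially bounded, approximating the minimal eigenvalue is EXP-complete. So is approximating the eigenvalue or trace relaxation of an order given in unary. We also show that, at inverse polynomial tolerances, it is EXP-complete to distinguish two-player games with a perfect strategy from games with no nearly perfect almost commuting strategy. Consequently the two-prover proof systems of Coudron and Vidick, with inverse exponential gap and commutator bound, capture exactly doubly exponential time.

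**Keywords:** noncommutative polynomial optimization, constant trace property, semidefinite programming, almost commuting operators, nonlocal games, computational complexity

## 1 Introduction

*Noncommutative (nc) polynomial optimization problems* (NCPOP) ask for the least eigenvalue or trace of a polynomial in operators, subject to polynomial inequalities. Examples include Bell violations and ground state energies. The standard method is a hierarchy of *semidefinite programs* (SDP) [3, 18]. With $n$ variables, its $k$-th member involves matrices of size about $n^k$.

Mai, Bhardwaj and Magron [16] proved that a ball constraint gives these SDPs the *constant trace property* (CTP): after a change of basis, the matrix variable has trace $k+1$, whatever the number of variables. They used this to run first order methods on relaxations too large for interior point solvers. Their result suggests a stronger possibility. Some SDPs of exponential size and small trace can be solved in polynomially many first order steps and in polynomial space, which is how QIP = PSPACE was proved [9]. Can the nc hierarchy be solved in this way, or is its exponential cost intrinsic?

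The undecidability theorems [11, 14] concern exact operator relations and do not settle this question. At the other extreme, a single relaxation is exact on domains given by monic linear matrix inequalities [8], and convergence rates are known for Pauli Hamiltonians [1, 13].

In between lie problems whose relations are imposed with a tolerance. Coudron and Vidick [5] studied nonlocal games in which a cheating pair of players may use operators with commutators of norm $\delta$. They showed that the hierarchy then decides the game. For polynomial time verifiers and inverse exponential tolerances, the resulting class lies in doubly exponential time (EEXP). The lower bounds known to us are NEXP [5] and, when honest players may use infinite-dimensional commuting strategies, coNEXP [4].

We make two main contributions.

- We show that approximating a soft NCPOP, or its eigenvalue or trace relaxation of unary order, is EXP-complete for polynomially bounded coefficients and inverse polynomial accuracy (Theorem 3.2). Every deterministic algorithm therefore needs time $2^{N^{\Omega(1)}}$ on instances of size $N$, unconditionally. The hierarchy is optimal up to a polynomial in the exponent, and CTP cannot yield a polynomial space solver unless PSPACE = EXP.
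- We show that the upper bound of Coudron and Vidick is tight. Their problem is EXP-complete for explicit games at inverse polynomial tolerances, and their two-prover class with inverse exponential tolerances equals EEXP (Theorems 4.1 and 4.2).

The gap in our games is inverse polynomial in the size of the game, as in the lower bound of [5]. We do not treat constant gaps. Nor do we treat tolerances far smaller than this, for which [4] also gives lower bounds.

Both results come from one reduction. We store an exponentially long computation in the conjugates of polynomially many operators, and refute a false computation by an adaptive search for its first error. The classical ingredients are arithmetization [2], self-correction [19], and the search for a first disagreement in refereed games [6]. Related ideas appear in the compression of games [10] and in no-signaling proofs for EXP [12], where exponentially small errors are available.

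Here the errors are only inverse polynomial, and each adaptive measurement can multiply them by a polynomial factor. The main new step (§6.5) prevents this growth by inserting a smoothing operator between measurements and tracking the error at two scales.

## 2 Definitions & preliminaries

### 2.1 Eigenvalue and trace minimization

Let $\mathbb R\langle\underline X\rangle$ be the free algebra on letters $X_1,\dots,X_n$, with the involution $*$ that reverses words. We write $\|f\|_1$ for the sum of the absolute values of the coefficients of $f$. An operator is an *involution* if it is self-adjoint and unitary.

For a symmetric $f$ and a finite set $\mathfrak g\ni1$ of symmetric polynomials, put
$$\lambda_{\min}(f,\mathfrak g)=\inf\{\langle\xi,f(\underline A)\xi\rangle:\ \|\xi\|=1,\ g(\underline A)\succeq0\text{ for all }g\in\mathfrak g\},$$
where $\underline A$ ranges over tuples of bounded self-adjoint operators.

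Let $2k$ be at least all the degrees. The relaxation $\tau_k\le\lambda_{\min}$ is the infimum of $L(f)$ over linear functionals $L$ on polynomials of degree at most $2k$ with
$$L(1)=1,\qquad L(q^*)=L(q),\qquad L(q^*gq)\ge0\quad(g\in\mathfrak g,\ 2\deg q+\deg g\le2k).$$
The trace relaxation $\tau_k^{\rm tr}$ also requires $L(uv)=L(vu)$.

**Definition 2.1.** An NCPOP is *soft* if $\mathfrak g=\{1,1-p_1,\dots,1-p_\ell\}$, where each $p_i$ is symmetric and homogeneous of positive degree, and $p_1=\sum_jX_j^2$.

The term comes from Loring and Shulman [15]. The feasible set is star-shaped and contains a neighborhood of $0$. CTP holds with trace $k+1$ by [16, §3.2]. The nc polydisc is soft, with $p=nX_j^2$; its ball constraint is redundant at every order. The condition $\|[X_1,X_2]\|\le\delta$ is also soft, with $p=\delta^{-2}[X_1,X_2]^*[X_1,X_2]$.

An *instance of size $N$* consists of a rational soft NCPOP, a threshold $a$, an accuracy $\varepsilon$ and, when relevant, an order $k$. It is written in at most $N$ bits with all words spelled out, and $\|f\|_1,\|p_i\|_1,1/\varepsilon,k\le N$. The number $N$ is given in unary.

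### 2.2 Almost commuting strategies

A two-player game consists of a distribution on question pairs $(x,y)$ and a set of winning answers $(a,b)$ for each pair. A *$\delta$-strategy* consists of a unit vector $\xi$ and POVMs $(A_x^a)_a$, $(B_y^b)_b$ on one Hilbert space, with $\|[A_x^a,B_y^b]\|\le\delta$. Its value is
$$\Big|\,\mathbb E_{x,y}\sum_{(a,b)\text{ winning}}\langle\xi,A_x^aB_y^b\xi\rangle\Big|.$$
Let $\omega_\delta$ be the supremum of these values, and $\omega^*$ the supremum over finite-dimensional $0$-strategies.

A language is in $\mathrm{MIP}^*_\delta(2,1,s)$ if a polynomial time verifier defines games with $\omega^*=1$ on its members and $\omega_\delta\le s$ on other inputs [5]. Our results are unchanged if $\omega_\delta$ is restricted to finite dimensions, as in [5].

### 2.3 Constraint systems and their models

A *constraint system* is a list of predicates, each on at most four $\pm1$-valued variables, in which every variable occurs. Its set $\mathcal R$ of *relations* consists of:

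- $1-X_j^2$ for every variable;
- $[X_i,X_j]$ whenever $i,j$ occur in a common constraint;
- $\prod_j\frac12(1+\beta_jX_j)$, in increasing order of $j$, for every assignment $\beta$ that violates a constraint.

A predicate that is always true thus imposes only commutation. A *matrix solution* is a tuple of real symmetric matrices on which $\mathcal R$ vanishes.

**Definition 2.2.** An *$\eta$-model* consists of a unit vector $\xi$ and self-adjoint contractions $A_j,B_j$ such that, for all $i,j$ and $R\in\mathcal R$,
$$\|[A_i,B_j]\|\le\eta,\qquad\|(A_j-B_j)\xi\|\le\eta,\qquad\|R(\underline A)\xi\|\le\eta .$$

Transferring one letter at a time gives, for every word $w$,
$$\|w(\underline A)\xi-w^*(\underline B)\xi\|\le|w|^2\eta.\tag{2.1}$$
We also use the standard bound
$$\|[S^{1/2},T]\|=O(\|[S,T]\|^{1/2})\qquad(0\preceq S\preceq1,\ \|T\|\le1).\tag{2.2}$$
To see it, expand $S^{1/2}$ in powers of $1-S$. The coefficients are $O(l^{-3/2})$, and $\|[(1-S)^l,T]\|\le\min(2,l\|[S,T]\|)$.

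## 3 EXP-completeness for nc optimization

### 3.1 Statements

All our lower bounds rest on the following theorem, proved in §5 and §6.

**Theorem 3.1.** *For every $\mathcal L\in\mathrm{EXP}$ there are an integer $C$ and a polynomial time map from inputs $x$, of length $N\ge2$, to constraint systems $\mathcal C_x$ such that:*

1. *if $x\in\mathcal L$, then $\mathcal C_x$ has a matrix solution;*
2. *if $x\notin\mathcal L$, then $\mathcal C_x$ has no $N^{-C}$-model.*

**Theorem 3.2.** *Let $\vartheta$ be one of $\lambda_{\min}$, $\tau_k$, $\tau_k^{\rm tr}$. For soft instances as in §2.1, the promise problem of deciding whether $\vartheta\le a$ or $\vartheta\ge a+\varepsilon$ is EXP-complete under polynomial time many-one reductions. Hardness holds with $\deg f\le8$ and $\deg p_i\le4$. For $\tau_k^{\rm tr}$ it holds on the nc polydisc.*

### 3.2 Upper bound

The next lemma is a version of the smooth truncations in [5] and [15].

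**Lemma 3.3.** *Let $k\ge4d\ge4$, and let $H_0\subseteq\dots\subseteq H_{k-1}$ be finite-dimensional Hilbert spaces. Let $T_j$ be self-adjoint contractions on $H_{k-1}$ with $T_jH_r\subseteq H_{r+1}$ for $r<k-1$. There is an operator $0\preceq D\preceq1$ with range in $H_{k-1-d}$ such that $A_j=DT_jD$ satisfies*
$$w(\underline A)=w(\underline T)\text{ on }H_0,\qquad\|w(\underline A)-D^ew(\underline T)D^e\|\le4e^2/k$$
*for every word $w$ of length $e\le d$.*

*Proof.* Let $D$ act on $H_r\ominus H_{r-1}$ as the scalar $\varphi(r)$. Here $\varphi=1$ for $r\le d$, $\varphi=0$ for $r\ge k-d$, and $\varphi$ is affine in between. The first claim is immediate. Each $T_j$ is block tridiagonal and $\varphi$ has slope at most $2/k$ in absolute value, so $\|[D,T_j]\|\le4/k$. Moving the inner factors $D$ of $w(\underline A)$ to the two ends takes $e(e-1)$ exchanges. ∎

**Proposition 3.4.** *For a soft NCPOP with all degrees at most $d$, and $k\ge4d$,*
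$$0\le\lambda_{\min}-\tau_k\le4d^3\|f\|_1\max_i\|p_i\|_1/k .$$

*Proof.* Let $L$ be feasible. Let $H_r$ be the polynomials of degree at most $r$, with the form $L(p^*q)$, modulo null vectors. Let $T_j$ be the compression to $H_{k-1}$ of left multiplication by $X_j$. The ball constraint makes it a well-defined self-adjoint contraction.

Apply Lemma 3.3. If $p_i$ has degree $e$, its constraint gives $D^ep_i(\underline T)D^e\preceq D^{2e}\preceq1$. Hence $p_i(\underline A)\preceq1+\gamma$, where $\gamma=4d^2\max_i\|p_i\|_1/k$. By homogeneity, $\underline A/(1+\gamma)$ is feasible. Its objective value at the class of $1$ is at most $L(f)+d\gamma\|f\|_1$. ∎

**Lemma 3.5.** *For soft instances, $\tau_k$ and $\tau_k^{\rm tr}$ can be computed within $\varepsilon/4$ in time $2^{\operatorname{poly}(N)}$.*

*Proof.* Use as coordinates the values $L(w)$, one for each class of nonempty words under the imposed identifications. The ball constraint gives $|L(w)|\le1$.

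For an interior point, evaluate $X_j$ at $(l_j+l_j^*)/(4N)$, where the $l_j$ are the creation operators on the full Fock space, and take the vacuum state. This state is tracial, and the words applied to the vacuum are linearly independent. Also $\|p_i\|\le1/2$ at this tuple. So all moment and localizing matrices are positive definite.

These matrices are rational, of total bit size $2^{\operatorname{poly}(N)}$. The feasible set therefore contains a ball of radius $2^{-2^{\operatorname{poly}(N)}}$ about this point. The ellipsoid method [7] runs in time polynomial in the data size and in the logarithms of the two radii and the accuracy. ∎

### 3.3 Lower bound

*Proof of Theorem 3.2.* Membership in EXP follows from Proposition 3.4 and Lemma 3.5. For hardness, take $\mathcal C_x$ with $n$ variables and $\eta=N^{-C}$ from Theorem 3.1.

*The minimal eigenvalue.* Use $2n$ letters $X_j,X_j'$, and abbreviate $A_j=2nX_j$ and $B_j=2nX_j'$. Impose the ball constraint together with
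$$1-A_j^2\succeq0,\qquad1-B_j^2\succeq0,\qquad1-\eta^{-2}[A_i,B_j]^*[A_i,B_j]\succeq0 .$$
The ball constraint follows from the first two families. Put
$$f=\sum_j(A_j-B_j)^2+\sum_{R\in\mathcal R}R(\underline A)^*R(\underline A).$$
A matrix solution $(S_j)$ gives $\lambda_{\min}=0$: take $A_j=S_j\otimes1$, $B_j=1\otimes S_j$ and the maximally entangled vector. A feasible point of value at most $\eta^2$ is an $\eta$-model. So $\lambda_{\min}\ge\eta^2$ when $x\notin\mathcal L$.

*The eigenvalue relaxation.* By Proposition 3.4, a polynomially large $k$ gives $\tau_k\le0$ in the first case and $\tau_k\ge\eta^2/2$ in the second.

*The trace relaxation.* Add variables with trivial constraints so that $n$ is a square. On the nc polydisc, put
$$f=\sum_{R\in\mathcal R}R(\sqrt n\,\underline X)^*R(\sqrt n\,\underline X),\qquad k=32/\eta .$$
The normalized trace of a matrix solution gives $\tau_k^{\rm tr}\le0$.

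Conversely, let $L$ be feasible and tracial with $L(f)\le\eta^2$, and define $H_r$ as above. Compress left and right multiplication by $\sqrt nX_j$ to $H_{k-1}$. By traciality, both families consist of self-adjoint contractions. They commute with each other on $H_{k-3}$ and agree on $\xi=1$. Apply Lemma 3.3 to both families together, with $d=4$. The resulting operators satisfy $\|[A_i,B_j]\|\le32/k$, $A_j\xi=B_j\xi$ and $\|R(\underline A)\xi\|^2\le L(f)$. This is an $\eta$-model. ∎

**Corollary 3.6.** *There is $c>0$ such that no deterministic algorithm solves any problem of Theorem 3.2 in time $O(2^{N^c})$. Unless PSPACE = EXP, none of these problems can be solved in polynomial space.*

*Proof.* For the first claim, apply the reduction to a language in $\mathrm{EXP}\setminus\mathrm{DTIME}(2^N)$, which exists by the time hierarchy theorem. The second follows from EXP-hardness. ∎

*Remark 3.7.* Consider a first order method that uses $\operatorname{poly}(N)$ iterations, for instance a number polynomial in the trace $k+1$, in $n$ and in $1/\varepsilon$. Suppose its iterates have size $2^{\operatorname{poly}(N)}$. Suppose also that its setup and each iteration take space polylogarithmic in that size, as matrix products do. The whole method then runs in polynomial space. So it cannot reach accuracy $\varepsilon$ on all soft instances unless PSPACE = EXP.

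## 4 EXP-completeness for almost commuting games

**Theorem 4.1.** *Given the table of a two-player game, and $1/\delta$, $1/\varepsilon$ in unary, the promise problem of deciding whether $\omega^*=1$ or $\omega_\delta\le1-\varepsilon$ is EXP-complete. Hardness holds with two answers for Alice and at most sixteen for Bob.*

*Proof.* The upper bound is due to Coudron and Vidick. By [5, Theorem 2], with at most $\ell$ answers per player, the value of the $k$-th relaxation is attained by a finite-dimensional $O(\ell^2/\sqrt k)$-strategy. That value also bounds $\omega^*$ from above, so they solve the relaxation with $k=O(\ell^4/\delta^2)$.

For hardness, send Bob a constraint $c$ of $\mathcal C_x$ and Alice a variable $j$ of $c$. Each such pair has probability at least $1/M$, with $M$ polynomial. They win if Bob returns a satisfying assignment $\beta$ and Alice returns $\beta_j$. A matrix solution and the maximally entangled vector win with certainty.

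Consider a $\delta$-strategy of value at least $1-\delta$. For POVM elements $A$ of Alice and $B$ of Bob, (2.2) gives
$$\langle\xi,AB\xi\rangle=\|B^{1/2}A^{1/2}\xi\|^2+O(\sqrt\delta),\qquad\|AB\xi\|\le\|B^{1/2}A^{1/2}\xi\|+O(\sqrt\delta).$$
For each question pair, the numbers $\langle\xi,AB\xi\rangle$ sum to $1$. Hence every losing answer pair has $\|A_j^aB_c^\beta\xi\|=O(\gamma)$, where $\gamma=M^{1/2}\delta^{1/4}$.

Put $A_j=A_j^+-A_j^-$. Up to $O(\gamma)$, we have $B_c^\beta\xi=0$ for violating $\beta$, and $A_jB_c^\beta\xi=\beta_jB_c^\beta\xi$ for satisfying $\beta$. Since $\xi=\sum_\beta B_c^\beta\xi$, every relation attached to $c$ has $\|R(\underline A)\xi\|=O(\gamma)$.

Finally put $B_j=\sum_\beta\beta_jB_{c(j)}^\beta$, for a fixed constraint $c(j)$ containing $j$. This gives an $O(\gamma)$-model. For $x\notin\mathcal L$ and a small inverse polynomial $\delta=\varepsilon$, no such model exists. ∎

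**Theorem 4.2.** *With $p,q$ ranging over polynomials,*
$$\bigcup_{p,q}\mathrm{MIP}^*_{2^{-q}}(2,1,1-2^{-p})=\mathrm{EEXP}:=\mathrm{DTIME}\big(2^{2^{\operatorname{poly}}}\big).$$

*Proof.* For the inclusion in EEXP, write out the game table and apply Theorem 4.1.

Conversely, pad a language in EEXP to a language in EXP, with inputs of length $N=2^{\operatorname{poly}(|x|)}$. By Remark 5.3, the constraints of the padded input have names of $O(\log N)$ bits and can be computed from their names in time $\operatorname{poly}(|x|)$. The verifier samples a name and a variable slot, using a fixed question pair if these are invalid. It then plays the game above, whose tolerances are $N^{-O(1)}$. ∎

## 5 A constraint system for exponential time

Fix $\mathcal L\in\mathrm{EXP}$ and an input $x$. From now on, "polynomial" means polynomial in $N=|x|$. We identify a bit $b$ with the sign $(-1)^b$.

### 5.1 Translation invariant equations

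The tableau of a machine for $\mathcal L$ gives a NAND circuit whose gates are the strings $v\in\{0,1\}^\mu$, in lexicographic order, with $\mu$ polynomial. The gate values in $\mathbb F_2$ satisfy
$$\alpha(0^\mu)=0,\qquad\alpha(v)=1+\alpha(v')\alpha(v'')\quad(v\ne0^\mu),$$
where $v',v''<v$ are computed from $v$ by a circuit of polynomial size. We have $x\in\mathcal L$ if and only if $\alpha(1^\mu)=1$. Let $\hat\alpha$ be the multilinear extension of $\alpha$.

Split $m$ coordinates into blocks $t=(t^0,t^1,t^2,t^3)$. The first three have length $\mu$, and the last has one coordinate for each wire of the small circuit. Let $\phi$ be a polynomial over $\mathbb F_2$ whose value at a Boolean point is $1$ exactly when
$$t^0\ne0^\mu,\qquad t^1=(t^0)',\qquad t^2=(t^0)'',\qquad t^3\text{ lists the wire values}.$$
Taking one factor per condition gives $\phi$ a formula of polynomial size and degree.

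Fix a polynomial bound $d\ge\deg\phi+2\mu+3$. Fix a field $\mathbb F$ of characteristic two and polynomial size $|\mathbb F|\ge100d^2$. Put $\operatorname{eq}(a,b)=\prod_i(1+a_i+b_i)$.

The unknown is a map $P:\mathbb F^m\to\mathbb F^r$ with components $Z=(Z_1,\dots,Z_m)$, $P_0,P_1,P_2$, and $G_{h,i}$ for $h\le5$, $i\le m$. Define
$$\begin{aligned}
\Theta_1&=\phi(Z)(P_0+1+P_1P_2),\\
\Theta_2&=\operatorname{eq}(Z^0,Z^1)(P_0+P_1),&\Theta_3&=\operatorname{eq}(Z^0,Z^2)(P_0+P_2),\\
\Theta_4&=\operatorname{eq}(Z^0,0^\mu)P_0,&\Theta_5&=\operatorname{eq}(Z^0,1^\mu)(P_0+1).
\end{aligned}$$
With $e_i$ the standard basis vectors, the *equations at $y$* are the following, for all $\theta\in\mathbb F$ and $i\le m$:

- **(E1)** $Z(y+\theta e_i)=Z(y)+\theta e_i$.
- **(E2)** $P_l(y+\theta e_i)=P_l(y)$ if $i$ is outside block $l$, for $l=0,1,2$.
- **(E3)** $P_0(y+\theta e_i)=(1+\theta)P_0(y)+\theta P_0(y+e_i)$.
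- **(E4)** $\Theta_h=\sum_iZ_i(Z_i+1)G_{h,i}$ at $y$, for $h\le5$.

They have degree at most $d$ in the values of $P$ on $y+\mathcal E$, where $\mathcal E=\{\theta e_i:\theta\in\mathbb F,\ i\le m\}$. Their coefficients do not depend on $y$.

If $x\in\mathcal L$, a polynomial map of degree at most $d$ satisfies them everywhere. Take $Z(t)=t$ and $P_l(t)=\hat\alpha(t^l)$. Each $\Theta_h$ then vanishes on $\{0,1\}^m$, and division by the polynomials $t_i^2+t_i$ gives the $G_{h,i}$.

### 5.2 The test

A *table* is a map $\pi:\mathbb F\times\mathbb F^m\to\mathbb F^r$. We write its values as $J=r\log_2|\mathbb F|$ bits, using a basis over $\mathbb F_2$. A *position* $a=(s,y,j)$ names the $j$-th bit of $\pi(s,y)$, and $s$ is its *height*.

The *test at* $\omega=(y,u)\in\mathbb F^m\times\mathbb F^m$ reads $\pi(s,y+su+e)$ for all $s\in\mathbb F$ and $e\in\mathcal E$. It accepts if both of the following hold:

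- **(T1)** $s\mapsto\pi(s,y+su)$ is a polynomial of degree at most $d$.
- **(T2)** For every $s$, the map $\pi(s,\cdot)$ satisfies the equations at $y+su$.

One Boolean circuit of polynomial size, independent of $\omega$, makes this decision. Recall that a polynomial of degree less than $|\mathbb F|-1$ sums to zero over $\mathbb F$.

### 5.3 The constraints

The system $\mathcal C_x$ has *shift variables* $X_{i,\kappa}$ for $i\le m$ and $\kappa\in\mathbb F^2$. It has *table variables* $Y_{s,e,j}$ for $s\in\mathbb F$, $e\in\mathcal E$ and $j\le J$. It also has a variable for each wire of the test circuit, whose inputs are the table variables. We impose:

- **(C1)** The shifts commute, and $X_{i,\kappa}X_{i,\kappa'}=X_{i,\kappa+\kappa'}$.
- **(C2)** $Y_{s,0,j}$ commutes with every $X_{i,(s\theta,\theta)}$.
- **(C3)** $X_{i,(\theta,0)}Y_{s,0,j}X_{i,(\theta,0)}=Y_{s,\theta e_i,j}$.
- **(C4)** Table and wire variables all commute, they satisfy the gates of the test circuit, and its output is "accept".
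- **(C5)** $\prod_sY_{s,0,j}=1$ for each $j$, imposed through variables for the partial products.

Only (C3) is not yet in the form required by §2.3. We impose $XYX=Y'$, for commuting $Y,Y'$, with a variant of the magic square [17]; see [20] for a similar conjugation gadget. Introduce $c=YY'$ and new variables arranged as
$$\begin{matrix}X&a_1&a_2\\a_3&Y&a_4\\a_5&a_6&a_7\end{matrix}$$
Each row and each of the first two columns is a constraint with product $1$. The last column has product $c$, and $c$ commutes with $a_3$. Then
$$a_3YXa_1=a_4a_2=ca_7=ca_5a_6=a_3\,cXY\,a_1 .$$
So $YX=cXY$, that is, $XYX=Y'$.

Conversely, suppose $XYX=Y'$ and $Y,Y'$ commute. Then $c$ commutes with $X$ and $Y$. Tensor with $\mathbb R^2$ and, with $\sigma_x,\sigma_z$ the Pauli matrices, set
$$a_1=1\otimes\sigma_z,\qquad a_3=\tfrac{1+c}2\otimes1+\tfrac{1-c}2\otimes\sigma_x .$$
These commute with $X,Y,c$ and satisfy $a_1a_3=ca_3a_1$. The products displayed above define the other $a_i$ and satisfy the square. One copy of $\mathbb R^2$ serves all gadgets.

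**Lemma 5.1.** *If $x\in\mathcal L$, then $\mathcal C_x$ has a matrix solution.*

*Proof.* Take a basis indexed by the pairs $(y,u)$. Let $X_{i,\kappa}$ translate the index by $(\kappa_1e_i,\kappa_2e_i)$. Let $Y_{s,e,j}$ be diagonal, with entry the $j$-th bit of $P(y+su+e)$, where $P$ is the polynomial solution of §5.1. Let wires and partial products be diagonal with their computed values. Then (C1)–(C5) hold, and we add the gadgets. ∎

For $\omega=(y,u)$ and a position $a=(s,y,j)$, define the words
$$X^\omega=\prod_{i\le m}X_{i,(y_i,u_i)},\qquad Y_a=X^{(y,0)}\,Y_{s,0,j}\,(X^{(y,0)})^* .$$
Each $Y_a$ is a palindrome. Write $w\sim w'$ if one word can be turned into the other by polynomially many substitutions. Each substitution uses $X_j^2=1$, or a commutation or product constraint of $\mathcal C_x$.

**Lemma 5.2.** *For all $\omega=(y,u)$, all $s,e,j$ and all positions $a,b$,*
$$X^\omega Y_{s,e,j}(X^\omega)^*\sim Y_{(s,y+su+e,j)},\qquad\prod_sY_{(s,y+su,j)}\sim1,\qquad Y_aY_b\sim Y_bY_a .$$

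*Proof.* The first identity follows from (C1)–(C3), because $\omega+(e,0)=(y+su+e,0)+(su,u)$. Conjugating (C5) by $X^\omega$ gives the second.

Two positions of different heights lie on a common line $s\mapsto(s,y+su)$. Conjugating a commutation in (C4) then gives the third identity. If the heights are equal, first use the second identity to write $Y_a$ as a product over the other heights. ∎

*Remark 5.3.* The construction is locally computable. Take $\mu,m,d$ to be fixed powers of $N$, by padding. All indices have $O(\log N)$ bits, and (C1)–(C3) and (C5) need only arithmetic in $\mathbb F$. For (C4), use the tableau circuit of a polynomial time machine that decides the test given $x$. A constraint can then be computed from its name in time $\operatorname{polylog}N$, given access to the bits of $x$.

## 6 Soundness

Suppose that $x\notin\mathcal L$ and that $\mathcal C_x$ has an $\eta$-model, with $\eta\le1$. We use a polynomially bounded integer $K$, chosen in §6.5. All words and lists below have length bounded by a fixed polynomial. Two symbols may change value from line to line:

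- $\Lambda$ is a polynomial in $N$ that **does not depend on $K$** or $\eta$.
- $\nu$ is a quantity at most $N^{C'}\eta^{1/C'}$, where $C'$ depends only on $\mathcal L$.

We shall derive $1\le0.14+\nu$. This is false for $\eta=N^{-C}$ with $C$ large, which proves Theorem 3.1.

### 6.1 Reduction to involutions

**Lemma 6.1.** *There is a $\nu$-model consisting of involutions.*

*Proof.* Add two qubits in the state $|00\rangle$. Replace $A_j$ by $A_j\otimes\sigma_z+(1-A_j^2)^{1/2}\otimes\sigma_x$, acting on the first qubit. Do the same for $B_j$ on the second. By (2.2), cross commutators are $O(\eta^{1/4})$.

Both $(1-A_j^2)^{1/2}\xi$ and $(1-B_j^2)^{1/2}\xi$ have norm $O(\sqrt\eta)$. By (2.1) and (2.2), so does $(1-A_j^2)^{1/2}w(\underline A)\xi$ for $|w|\le4$. Hence the new $B_j$, and words of length at most four in the new $A_j$, act on the state as before up to $O(\sqrt\eta)$. ∎

We work with this model. Moving a word to Bob's side by (2.1) gives
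$$\|R(\underline A)w(\underline A)\xi\|\le\nu\tag{6.1}$$
for all $R\in\mathcal R$ and all words $w$. For a product constraint, the product minus $1$ equals $-2$ times the sum of the relations of its violating assignments. So (6.1) also holds for $R=w_1-w_2$ whenever $w_1\sim w_2$.

Define the involutions $U_a=Y_a(\underline A)$ and $U'_a=Y_a(\underline B)$. They satisfy $\|[U_a,U_b']\|\le\nu$ and $\|(U_a-U'_a)\xi\|\le\nu$. Transferring one factor at a time, for every vector $\psi$,
$$\|U_{a_l}\cdots U_{a_1}\psi-U'_{a_1}\cdots U'_{a_l}\psi\|\le\sum_i\|(U_{a_i}-U'_{a_i})\psi\|+\nu\|\psi\|.\tag{6.2}$$

### 6.2 Sequential measurements

For involutions $S_1,\dots,S_l$ and $b\in\{\pm1\}^l$, put
$$M_b=\tfrac{1+b_lS_l}2\cdots\tfrac{1+b_1S_1}2,\qquad\Pr\nolimits_\psi(b)=\|M_b\psi\|^2 .$$
This law has total mass $\|\psi\|^2$. We have $M_b=\mathbb E_I\,b^IS^I$, where $I\subseteq\{1,\dots,l\}$ is uniform and $b^I,S^I$ are the corresponding ordered subproducts. For any vectors $\psi_I$, Parseval's identity reads
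$$\sum_b\|\mathbb E_I\,b^I\psi_I\|^2=\mathbb E_I\|\psi_I\|^2.\tag{6.3}$$

**Lemma 6.2.** *Let $w$ range over products of the $S_i$ with distinct indices.*

1. *Suppose $\|[S_i,S_j]w\psi\|\le\gamma$ for all $i,j,w$. Then, up to $2l^2\gamma\|\psi\|$ on each event, the marginal law of any reordered sublist equals the law of that sublist measured alone. In particular, two equal entries give equal outcomes up to this error.*
2. *Replacing the $S_i$ by involutions $\tilde S_i$ with $\|(S_i-\tilde S_i)w\psi\|\le\gamma$ changes each probability by at most $2l\gamma\|\psi\|$.*

*Proof.* By (6.3), exchanging two adjacent entries moves the vector $(M_b\psi)_b$ by at most $\gamma$. This changes each probability by at most $2\gamma\|\psi\|$. At most $l^2$ exchanges bring the sublist to the front, and later measurements do not affect its law. The second claim follows from (6.3) by telescoping. ∎

Measuring a list of positions will mean measuring the corresponding $U_a$.

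**Lemma 6.3.** *For every $\omega$ and every word $w$, the test at $\omega$ rejects on $w(\underline A)\xi$ with probability at most $\nu$.*

*Proof.* Measure all table and wire variables, conjugated by $X^\omega$. By (6.1) and Lemma 6.2(1), each constraint of (C4) fails with probability at most $\nu$. If none fails, the table outcomes pass the test. Drop the wires, and replace the conjugated table variables by the $U_a$, using Lemmas 5.2 and 6.2(2). ∎

Call $T$ an *A-operator* if it is a difference of two words in $\underline A$, or a column $(M_b)_{b\in\mathcal A}$ for an event $\mathcal A$ of a list of positions. We also allow right multiplication by a word in $\underline A$. Such a $T$ has norm at most $2$. It commutes with words in $\underline B$ up to $\nu$; for columns this follows from (6.3). Hence (6.2) gives
$$\|TU_{a_l}\cdots U_{a_1}\psi\|\le\|T\psi\|+2\sum_i\|(U_{a_i}-U'_{a_i})\psi\|+\nu\|\psi\|.\tag{6.4}$$

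We now define the error measures. With $a$ uniform, put
$$\Gamma=1-\tfrac14\mathbb E_a(U_a-U_a')^2,\qquad c_l(\psi)^2=\langle\psi,(1-\Gamma^l)\psi\rangle .$$
Then $0\preceq\Gamma\preceq1$ and $c_1(\psi)^2=\frac14\mathbb E_a\|(U_a-U'_a)\psi\|^2$.

Let $W$ be a product of $K$ independent factors, each equal to $1$ or to a uniform $U_a$ with probability $\frac12$. Let $W'$ be the same product in the $U_a'$. Expanding $\Gamma^K$ gives
$$\|\Gamma^K-\mathbb E\,WW'\|\le\nu,\qquad\Big|c_K(\psi)-\big(\tfrac12\mathbb E\|(1-WW')\psi\|^2\big)^{1/2}\Big|\le\nu\|\psi\|.\tag{6.5}$$

For $a=(s,y,j)$ and $u\in\mathbb F^m$, let $\tilde U_{a,u}=\prod_{s'\ne s}U_{(s',\,y+(s+s')u,\,j)}$. With $a,b,u,\omega$ uniform and independent of each other and of $W$, put
$$\begin{aligned}h(\psi)^2={}&\mathbb E\|[U_a,U_b]\psi\|^2+\mathbb E\|[U_a,W]\psi\|^2\\&+\mathbb E\|(U_a-\tilde U_{a,u})\psi\|^2+\mathbb E\Pr\nolimits_\psi(\text{the test at }\omega\text{ rejects}).\end{aligned}$$
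Each term is an average of $\|T\psi\|^2$ over A-operators $T$. By (6.1) and Lemmas 5.2 and 6.3, each of these operators satisfies
$$\|Tw(\underline A)\xi\|\le\nu\quad\text{for all words }w.\tag{6.6}$$
Finally, put
$$\Delta(\psi)=\big(c_1(\psi)^2+h(\psi)^2\big)^{1/2},\qquad\operatorname{err}(\psi)=\Lambda\Delta(\psi)\|\psi\|+\nu\|\psi\|^2 .$$

### 6.3 Decoding

A random position $(s,y,j)$ is *smooth* if $s,j$ are fixed and $y$ is uniform. Its law is at most $|\mathbb F|J$ times the uniform law on positions. All lists in this subsection and the next have length at most $\Lambda$.

**Lemma 6.4.** *For a list of smooth positions, arbitrarily correlated, the conclusions of Lemma 6.2(1) hold on average with error $\operatorname{err}(\psi)$.*

*Proof.* Let $a,b$ be two entries, and choose an independent uniform $u$. With $\tilde U=\tilde U_{a,u}$,
$$\|[U_a,U_b]\psi\|\le\|(U_a-\tilde U)U_b\psi\|+\|(U_a-\tilde U)\psi\|+\|[\tilde U,U_b]\psi\| .$$
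Each factor of $\tilde U$ has a smooth position independent of $b$. Expand the last commutator factor by factor, and apply (6.4) to each term. This gives
$$\mathbb E\|[U_a,U_b]\psi\|\le\Lambda\Delta(\psi)+\nu\|\psi\| .$$
One more use of (6.4) bounds the mean of $\gamma$ in Lemma 6.2(1) in the same way. ∎

To *decode* a point $y\in\mathbb F^m$, choose a fresh uniform direction $u$. Measure all bits of $\pi(s,y+su)$ for $s\ne0$, and return
$$g(y)=\sum_{s\ne0}\pi(s,y+su).$$
The positions measured are smooth for every $y$. From now on, $\Pr_\psi$ includes the average over directions.

**Lemma 6.5.** *Decode any list of points. Up to error $\operatorname{err}(\psi)$:*

1. *the marginal law of a reordered sublist is its law when decoded alone;*
2. *two occurrences of a point receive the same value;*
3. *if the list contains $y+\mathcal E$, then $g$ satisfies the equations at $y$.*

*Proof.* Claim 1 follows from Lemma 6.4. That lemma also lets us add smooth positions to the list and regard the outcomes as a partial table $\pi$.

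For claim 2 we use the grid argument of [19]. For a point $y$ and independent uniform directions $u,u'$, put
$$\rho(s,s')=\pi(s+s',\,y+su+s'u'),\qquad(s,s')\ne(0,0).$$
Row $s\ne0$ is the line of the test at $(y+s(u+u'),u')$. Column $s'\ne0$ is the line of the test at $(y+s'(u+u'),u)$. Each of these pairs is uniform. Add all positions read by these tests. By the definition of $h$, they all accept except with probability $\operatorname{err}(\psi)$.

In that case all nonzero rows and columns have degree at most $d$. Interpolate $\rho$ on $\Sigma\times\Sigma$, where $\Sigma$ is a set of $d+1$ nonzero elements, by a polynomial $Q$ of degree at most $d$ in each variable. Then $Q$ agrees with $\rho$ on the rows in $\Sigma$, hence on all nonzero columns, hence on all nonzero rows. Both directions therefore decode $y$ as $Q(0,0)$.

For claim 3, apply this argument to each point $y+e$, with its own direction and one common fresh direction $u'$. We obtain polynomials $q_e$ of degree at most $d$ with
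$$q_e(0)=g(y+e),\qquad q_e(s)=\pi(s,y+e+su')\quad(s\ne0).$$
The column tests for $e=0$ verify, through (T2), that the values $(q_e(s))_e$ satisfy the equations for every $s\ne0$. Each equation becomes a polynomial in $s$ of degree at most $d^2<|\mathbb F|-1$. So it also holds at $s=0$. ∎

### 6.4 Searching for the first error

For a binary string $v$ of length at most $\mu$, put
$$C(v)=\{v\}\times\mathbb F^{\mu-|v|}\times\{0\}^{m-\mu}.$$
Given $z\in\mathbb F^m$, write $Z[t]$ and $P_l[t]$ for the components of $g(z+t)$, and put
$$E(t)=P_0[t]+\hat\alpha(t^0).$$
Thus $E$ compares the decoded computation with the true one. Whenever (E3) holds at $z+t$, the function $E$ is affine on each axis-parallel line through $t$. We identify a gate $v$ with the point $(v,0,0,0)$.

**Algorithm 1** (used only in the analysis).

- *Round $0$.* Decode the point $0$. The verdict $z$ is the $Z$-component of $g(0)$.
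- *Round $i=1,\dots,\mu$.* Choose $t$ uniformly in $C(v_1\cdots v_{i-1}0)$ and decode $z+t$. The verdict is $v_i=1$ if $E(t)=0$, and $v_i=0$ otherwise.

**Lemma 6.6.** *Fix $z$, a string $v$ and $t_*\in C(v)$. For $t$ uniform in $C(v)$,*
$$\Pr\nolimits_\psi\big(E(t_*)\ne0,\ E(t)=0\big)\le\mu\|\psi\|^2/|\mathbb F|+\operatorname{err}(\psi).$$
*Given the earlier verdicts, two successive independent runs of a round on $\psi$ disagree with probability at most $2\mu\|\psi\|^2/|\mathbb F|+\operatorname{err}(\psi)$.*

*Proof.* Pass from $t_*$ to $t$ by replacing one coordinate at a time. If the event occurs, some step goes from a nonzero value of $E$ to a zero value.

Consider the step in coordinate $i$, and fix the earlier coordinates of $t$. By Lemma 6.5 we may compute its probability by decoding the whole $\mathcal E$-neighborhood of the current point. This list does not depend on $t_i$. On the line in direction $e_i$, a nonzero affine function has at most one zero. So the step contributes at most $\|\psi\|^2/|\mathbb F|+\operatorname{err}(\psi)$.

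For rounds $i\ge1$, the second claim follows by averaging over $t_*$ and exchanging the two runs. For round $0$ it is Lemma 6.5(2). ∎

Given verdicts $(z,v)$, let $p_i(\psi)^2$ be the probability on $\psi$ that a fresh run of round $i$, using the recorded earlier verdicts, differs from the recorded $i$-th verdict. Each $p_i$ is a seminorm, and $p_i(\psi)\le\|\psi\|$.

**Lemma 6.7.** *For all $z$, all $v\in\{0,1\}^\mu$ and all $\psi$,*
$$\|\psi\|^2\le3\sum_{i=0}^\mu p_i(\psi)^2+2\mu\|\psi\|^2/|\mathbb F|+\operatorname{err}(\psi).$$

*Proof.* Decode together the polynomially many points used below, with the $\mathcal E$-neighborhoods of axis-parallel paths joining them. By Lemma 6.5, we may assume that the equations hold along these paths, and we may bound each exceptional event separately. We show that these events cover all outcomes.

Except with probability $p_0^2$, the $Z$-component of $g(0)$ is $z$. Then (E1) gives $Z[t]=t$, and (E4) shows that every $\Theta_h$ vanishes at Boolean $t$. By (E2), $P_l[t]$ depends only on $t^l$.

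Suppose $v\ne0^\mu$. Since $v',v''<v$, each of them lies in some $C(v_1\cdots v_{i-1}0)$ with $v_i=1$. By Lemma 6.6, $E(v')=E(v'')=0$ except with probability
$$2\sum_{i\ge1}p_i^2+2\mu\|\psi\|^2/|\mathbb F|+\operatorname{err}(\psi).$$
The equations $\Theta_2=0$ at $(v',v',0,0)$ and $\Theta_3=0$ at $(v'',0,v'',0)$ transfer the values $\alpha(v')$ and $\alpha(v'')$ to $P_1$ and $P_2$. The equation $\Theta_1=0$, at the Boolean point with $t^0=v$ and $\phi(t)=1$, then gives $E(v)=0$. If $v=0^\mu$, the equation $\Theta_4=0$ gives $E(v)=0$ directly.

If $v=1^\mu$, then $\Theta_5=0$ gives $P_0[v]=1$. Since $\alpha(1^\mu)=0$, this is a contradiction.

Otherwise let $i$ be the last index with $v_i=0$, and take $t$ uniform in $C(v_1\cdots v_i)$. Expand $E(t)$ by (E3) in coordinates $i+1,\dots,\mu$. This writes it as a linear combination of $E(v)$ and the values of $E$ at
$$(v_1,\dots,v_{j-1},0,t_{j+1},\dots,t_\mu,0,\dots,0),\qquad i<j\le\mu .$$
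The $j$-th of these points is distributed as in round $j$, and $v_j=1$. So $E(t)=0$ except with probability $\sum_{j>i}p_j^2$. But $v_i=0$, so $E(t)\ne0$ except with probability $p_i^2$. This is again a contradiction. ∎

### 6.5 Running the search on the model

It remains to produce vectors on which $\Delta$ and all the $p_i$ are small. We let Bob perform the measurements of Algorithm 1, and we apply $\Gamma^K$ after each round.

A *history* $\sigma$ records all random choices and outcomes so far. For a family $\Psi=(\psi_\sigma)_\sigma$, operators act componentwise, and norms and seminorms are extended by square sums.

Round $i$ defines an isometry $\mathcal M_i$. It sends $\psi_\sigma$ to the family $(\sqrt{\Pr(\zeta)}\,M_b\psi_\sigma)_{\zeta,b}$, where $\zeta$ is the fresh randomness and $M_b$ refers to the positions chosen by $\sigma$ and $\zeta$. Let $\mathcal M_i'$ be the same isometry built from the $U_a'$, with the factors of $M_b$ in reverse order. Define
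$$\Psi_0=\xi,\qquad\Phi_{i+1}=\mathcal M_i'\Psi_i,\qquad\Psi_{i+1}=\Gamma^K\Phi_{i+1}\qquad(0\le i\le\mu).$$
All these families have norm at most $1$.

**Lemma 6.8.** *For a suitable polynomial $K$, the quantities*
$$\Delta(\Psi_i),\qquad\|\mathcal M_i\Psi_i-\Phi_{i+1}\|,\qquad\|\Psi_{i+1}-\Phi_{i+1}\|$$
*are at most $\nu$ whenever they are defined.*

*Proof. Step 1: Alice's errors do not grow.* Let $T$ be an A-operator that does not depend on the history. By (6.3) and (6.5), for families of norm at most $1$,
$$\|T\mathcal M_i'\Psi\|\le\|T\Psi\|+\nu,\qquad\|T\Gamma^K\Phi\|\le\max_W\|TW\Phi\|+\nu.\tag{6.7}$$
Iterating bounds $\|T\Psi_i\|$ by $\max_w\|Tw(\underline A)\xi\|+\nu$, where $w$ has polynomial length. By (6.6), $h(\Psi_i)\le\nu$ for all $i$.

*Step 2: the effect of one round.* Given any history, the positions of the next round are smooth. So (6.2) and (6.3) give
$$\|\mathcal M_i\Psi_i-\mathcal M_i'\Psi_i\|\le\Lambda c_1(\Psi_i)+\nu.\tag{6.8}$$
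Let $U^I$ be a subproduct of the operators measured in this round. Then
$$\|(1-WW')U^I\psi\|\le\|(1-WW')\psi\|+\|[U^I,W]\psi\|+\nu\|\psi\| .$$
Expand $[U^I,W]$ over the factors of $U^I$, keeping $W$ whole, and apply (6.4). Since $W$ is independent of the round, the root mean square of $\|[U^I,W]\psi\|$ is at most $\Lambda\Delta(\psi)+\nu\|\psi\|$. The length of $W$ enters only through $h$ and $\nu$, so $\Lambda$ does not depend on $K$.

Now use (6.3), (6.5), Step 1 and Minkowski's inequality. They give
$$c_K(\mathcal M_i\Psi_i)\le c_K(\Psi_i)+\Lambda c_1(\Psi_i)+\nu .$$
Since $c_K\le\|\cdot\|$, (6.8) yields
$$c_K(\Phi_{i+1})\le c_K(\Psi_i)+\Lambda_0\,c_1(\Psi_i)+\nu,\tag{6.9}$$
for a fixed polynomial $\Lambda_0$ independent of $K$.

*Step 3: the effect of smoothing.* For $0\le\lambda\le1$ we have $K(1-\lambda)\lambda^{2K}\le1-\lambda^K$. The spectral theorem for $\Gamma$ therefore gives, for $i\ge1$,
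$$c_K(\Psi_i)\le c_K(\Phi_i),\qquad c_1(\Psi_i)\le\frac{c_K(\Phi_i)}{\sqrt K},\qquad\|\Psi_i-\Phi_i\|\le c_K(\Phi_i).\tag{6.10}$$
Choose $K=(\Lambda_0\mu)^2$. Then (6.9) becomes
$$c_K(\Phi_{i+1})\le(1+1/\mu)\,c_K(\Phi_i)+\nu\qquad(1\le i\le\mu),$$
with the same bound $\nu$ in every round. Also $c_K(\xi)\le\sqrt K\,c_1(\xi)\le\nu$, so $c_K(\Phi_1)\le\nu$. Since $(1+1/\mu)^\mu<3$, we get $c_K(\Phi_i)\le\nu$ for all $i$. The lemma follows from (6.8), (6.10) and Step 1. ∎

*Proof of Theorem 3.1.* Part 1 is Lemma 5.1. For part 2, define $p_i$ on each component using the verdicts recorded in its history.

The number $p_i(\mathcal M_i\Psi_i)^2$ is the total probability that two successive runs of round $i$ by Alice disagree. By Cauchy–Schwarz and Lemma 6.8, the terms $\operatorname{err}(\psi_\sigma)$ sum to at most $\nu$. So Lemma 6.6 gives
$$p_i(\mathcal M_i\Psi_i)^2\le2\mu/|\mathbb F|+\nu .$$

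By Lemma 6.8, passing to $\Phi_{i+1}$ changes $p_i$ by at most $\nu$, and so does each later smoothing. Each later measurement by Bob increases $p_i$ by at most $\nu$. Indeed, the A-operators defining $p_i$ depend only on the history up to round $i$, so the first inequality of (6.7) applies to the descendants of each such history. Hence
$$p_i(\Psi_{\mu+1})^2\le2\mu/|\mathbb F|+\nu\qquad(0\le i\le\mu).$$

The measurements are isometries and each smoothing moves the family by at most $\nu$, so $\|\Psi_{\mu+1}\|\ge1-\nu$. Summing Lemma 6.7 over all complete histories gives
$$1\le\frac{6\mu(\mu+1)+2\mu}{|\mathbb F|}+\nu\le0.14+\nu .$$
This is the required contradiction. ∎

## 7 Conclusion

We have shown that soft NCPOPs with polynomially bounded data, and their constant trace relaxations of unary order, are EXP-complete to approximate to inverse polynomial accuracy. The practical gains from CTP reported in [16] therefore cannot remove the exponential worst-case cost of the hierarchy. The same reduction identifies two-prover proof systems with almost commuting provers, at inverse exponential tolerances, with EEXP.

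Two questions remain. The first is whether Theorem 4.2 holds with a constant gap between completeness and soundness. The second is the best exponent in Corollary 3.6, which we have not tried to optimize.
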